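\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{theorem}{section}

\newcommand{\Lo}{\mathcal{L}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\En}{\mathcal{E}_n}
\newcommand{\OT}{\mathrm{OT}}

\title{Sharp Statistical Guarantees for Distributionally Robust Optimization with OT-Regularized Divergences:\\ General Costs and Label Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a concentration inequality for distributionally robust optimization (DRO) over optimal-transport-regularized $f$-divergence neighborhoods. It holds for every transport cost, every label space and every superlinear $f$. The error is a weighted entropy integral, whose weight measures how strongly the adversary can reweight the data at each scale. The previous guarantee, due to Birrell and Shen, requires finitely many labels and a cost that is bounded within each class. It has order $\Omega\sqrt{\log n/n}$, where $\Omega$ bounds the adversarial weights. In that setting we obtain $\sqrt{\Omega/n}$. For $\alpha$-divergences and finite loss classes we prove minimax lower bounds that match our inequality up to constants; for the KL divergence they match up to the logarithm of the weight bound. We also treat regression, which was left open, and find a transition in the label dimension $m$. For KL and parametric classes, the rate is $n^{-1/2}$ when $m=1$ and, up to logarithms, $n^{-1/m}$ when $m\geq2$.
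\end{abstract}

\section{Introduction}

In distributionally robust optimization (DRO), a model is judged by its worst expected loss over a set $\mathcal U(P)$ of perturbations of the data distribution $P$. One therefore solves
\begin{align}
\inf_{\theta\in\Theta}\sup_{Q\in\mathcal U(P)}E_Q[\Lo_\theta]\,.
\end{align}
Optimal transport (OT) neighborhoods let the adversary move samples \cite{BM,GK}, and $f$-divergence neighborhoods let it reweight them \cite{DN}. The OT-regularized $f$-divergences of Birrell and Ebrahimi \cite{BE},
\begin{align}\label{eq:Dfc}
D_f^c(Q\|P)\coloneqq\inf_{\eta}\{D_f(\eta\|P)+\OT_c(\eta,Q)\}\,,
\end{align}
charge both operations to one budget. They were designed for adversarial training; see \cite{BKLT} for a related construction.

Training uses the empirical measure $P_n$ in place of $P$, and Birrell and Shen \cite{BS} gave the first bound on the resulting error. Their Theorem 4.3 assumes finitely many labels, a Lipschitz loss on a convex predictor space, and a soft-constraint cost that is at most $M$ within each class. Its error has order $\Omega\sqrt{\log n/n}$, where $\Omega$ is a bound on the adversarial weights. For the KL divergence $\Omega=e^M/p_0$, where $p_0$ is a lower bound on the class probabilities. They leave continuous labels as an open problem.

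This paper makes the following contributions.
\begin{enumerate}
\item We prove a concentration inequality with no restriction on the cost, the labels or $P$, and with no continuity assumption on the loss; see Theorems \ref{thm:main} and \ref{thm:ERM}. In the setting of \cite{BS} it removes the logarithm and replaces $\Omega$ by $\sqrt\Omega$; see Corollary \ref{cor:class}.
\item We show that for $\alpha$-divergences and finite classes no learner improves on this inequality by more than a constant. For KL the same holds up to the logarithm of the weight bound. In particular, the exponent in $\sqrt\Omega$ is optimal; see Theorem \ref{thm:lower}.
\item We obtain rates for regression and locate the label dimension beyond which $n^{-1/2}$ is unattainable; see Corollary \ref{cor:reg} and Theorem \ref{thm:lower_reg}.
\end{enumerate}

\subsection{Comparison with Related Works}

The closest work is \cite{BS}. We take from it the use of the dual problem and one further idea: the optimal weights are bounded when a fixed fraction of the data can be moved to a maximizer of the loss at bounded cost (Lemma 4.5 and Section 4.1.3 there). We use this idea at every scale, with near-maximizers in place of maximizers.

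For transport alone, uniform bounds were obtained for Wasserstein costs in \cite{LR}, for general continuous costs on compact spaces in \cite{LM}, and for soft-constraint costs in \cite[Theorem 3.8]{BS}. Luong et al.\ \cite{Luong} observed that the OT dual integrands are ordered in the multiplier, and used this to bound the error for a single loss. Lemma \ref{lem:monotone} relies on the same ordering. Our theorem includes OT-DRO, but the difficulty it addresses comes from reweighting.

For reweighting alone, Duchi and Namkoong \cite{DN} found the rate $n^{-\min\{1/2,1-1/\alpha\}}$ for $\alpha$-divergences, up to logarithms, and proved lower bounds by perturbing rare events. Our lower bounds also perturb rare events. The $0$--$1$ loss over VC classes is analyzed in \cite{ARW}. Li \cite{Li} treats a single loss and any superlinear $f$ by truncating the likelihood ratio at one level. His bound involves a quantity closely related to our $\Gamma(\infty,\cdot)$, and the tail estimate in \eqref{eq:etaB} is of the kind he uses. None of these three papers allows transport.

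Our proof uses chaining with a separate truncation at each scale, a device from the theory of bracketing entropy \cite{Oss}. The new step is to obtain the truncations from approximate optimality in the dual problem. This gives a moment bound on the weights, which passes to every level of the chain by monotonicity. As a result the multiplier $\lambda$ never has to be confined to a compact interval, which is the source of the logarithm in \cite{BS}.

\section{Background and Main Results}

\subsection{Background}

Let $\Z$ be a Polish space. A cost is a lower semicontinuous (LSC) function $c:\Z\times\Z\to[0,\infty]$ with $c(z,z)=0$ for all $z$. We write $\OT_c(\eta,Q)$ for the infimum of $\int c\,d\pi$ over couplings of $\eta$ and $Q$, and $Rg$ for $E_R[g]$. For a bounded Borel function $F$ and $\lambda>0$, put
\begin{align}
F^c_\lambda(z)\coloneqq\sup_{\tilde z}\{F(\tilde z)-\lambda c(z,\tilde z)\}\,.
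\end{align}
This lies between $F(z)$ and $\sup F$, and it is convex and non-increasing in $\lambda$. It is universally measurable in $z$, and all measures are taken to be completed.

We call $f:\mathbb R\to[0,\infty]$ a \emph{generator} if it is convex and LSC, is infinite on $(-\infty,0)$, is finite near $1$, and satisfies $f(1)=0$ and $f(w)/w\to\infty$ as $w\to\infty$. We also admit the generator $f_{\OT}(w)=\infty1_{w\neq1}$, for which \eqref{eq:Dfc} equals $\OT_c(P,Q)$. Set $D_f(\eta\|P)=Pf(d\eta/dP)$ if $\eta\ll P$, and $D_f(\eta\|P)=\infty$ otherwise. The condition $f\geq0$ is only a normalization, since adding a multiple of $w-1$ to $f$ does not change $D_f$. After this normalization, every $f$ allowed in \cite[Assumption 4.1]{BS} is a generator.

The conjugate $f^*$ is finite and non-decreasing, with $f^*(0)=0$ and $f^*(s)\geq s$. Let $\omega\coloneqq(f^*)'_+$ and $\omega(\infty)\coloneqq\infty$. Then $0\leq\omega\leq1$ on $(-\infty,0)$, and $f^*(s)=s\omega(s)-f(\omega(s))$. Since $w\in\partial f^*(s)$ if and only if $s\in\partial f(w)$, every $v\geq1$ with $f(v)<\infty$ satisfies
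\begin{align}\label{eq:inverse}
\omega(f'_+(v))\geq v\,,\qquad \omega(s)\leq v\ \Longrightarrow\ s\leq f'_+(v)\,.
\end{align}

The robust risk of $\theta$ under a probability measure $R$ is
\begin{align}
V_r(\theta,R)\coloneqq\sup_{Q:D_f^c(Q\|R)\leq r}E_Q[\Lo_\theta]\,.
\end{align}
We use the following duality. It is due to \cite{BE}, and to \cite{BM,GK,ZYG} when $f=f_{\OT}$; see \cite[Propositions 2.1 and 2.3]{BS}.

\begin{proposition}\label{prop:dual}
For every cost $c$, generator $f$, bounded Borel loss $\Lo_\theta$, probability measure $R$ and $r>0$,
\begin{align}
V_r(\theta,R)=\inf_{\lambda>0,\rho\in\mathbb R}\Big\{\lambda r+\rho+\lambda Rf^*\big(((\Lo_\theta)^c_\lambda-\rho)/\lambda\big)\Big\}\,.
\end{align}
\end{proposition}

Our main examples are the KL generator $f_1(w)=w\log w-w+1$ and the $\alpha$-divergence generators
\begin{align}
f_\alpha(w)=\frac{w^\alpha-1-\alpha(w-1)}{\alpha(\alpha-1)}\,,\qquad\alpha>1\,.
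\end{align}
For all $\alpha\geq1$ we have $f_\alpha''(w)=w^{\alpha-2}$. For $v\geq1$ and $M\geq0$,
\begin{align}\label{eq:omega_alpha}
\omega(M+f_\alpha'(v))=\begin{cases}e^Mv,&\alpha=1,\\ (v^{\alpha-1}+(\alpha-1)M)^{1/(\alpha-1)}\leq e^Mv,&\alpha>1.\end{cases}
\end{align}

\subsection{Summary of the Main Results}

Fix $r>0$. The bound has three ingredients.

The first describes the divergence. For $w\geq0$ and $u\in(0,1]$, put
\begin{align}
\Psi(w)\coloneqq w+f(w)/r\,,\qquad T(u)\coloneqq\max\{w\geq1:u\Psi(w)\leq1\}\,.
\end{align}
For $W\in[1,\infty]$ and $u>0$, put
\begin{align}
\gamma(w,u)\coloneqq w\min\Big\{\frac1{\Psi(w)},\sqrt{\frac u{\Psi(w)}}\Big\}\,,\qquad
\Gamma(W,u)\coloneqq\sup_{1\leq w\leq W,\ w<\infty}\gamma(w,u)\,.
\end{align}
The adversary can afford weight $w$ on an event of probability about $1/\Psi(w)$. The quantity $\gamma(w,1/n)$ is $w$ times the sampling error for such an event. Both $\Psi(w)$ and $\Psi(w)/w$ are non-decreasing on $[1,\infty)$, and $\Psi(1)=1$. It follows that $\Gamma(W,u)=1$ for $u\geq1$ and that, for $s\geq1$,
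\begin{equation}\label{eq:Gamma_props}
\begin{gathered}
\Gamma(W,u)\leq\min\{1,\sqrt{Wu}\}\,,\qquad \Gamma(W,su)\leq\sqrt s\,\Gamma(W,u)\,,\\
\Gamma(sW,u)\leq s\Gamma(W,u)\,,\qquad T(u/s)\leq sT(u)\,.
\end{gathered}
\end{equation}

The second describes the transport. The fraction of the data that can reach a near-maximizer of the loss at cost $M$ is at least
\begin{align}\label{eq:p_def}
p(M,t)\coloneqq\inf_{\theta\in\Theta}P\big(z:\ \exists\tilde z\text{ with }c(z,\tilde z)\leq M\text{ and }\Lo_\theta(\tilde z)\geq\sup\Lo_\theta-t\big)\,.
\end{align}
The corresponding weight bound at scale $t$ is
\begin{align}
W(t)\coloneqq\inf_{M\geq0}\overline W(M,p(M,t))\,,\qquad \overline W(M,p)\coloneqq\omega\big(M+f'_+(T(p/16))\big)\,,
\end{align}
with $\overline W(M,0)\coloneqq\infty$. The function $W$ is non-increasing, and it is allowed to be infinite.

The third describes the loss class. Suppose that $0\leq\Lo_\theta\leq\beta$. Let $N(t)$ be the $t$-covering number of $\{\Lo_\theta\}$ in the supremum norm, with centers in the class. For a confidence parameter $\tau\geq0$, put
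\begin{align}
u(t)\coloneqq\frac{\log N(t)+\log(e\beta/t)+\tau}{n}\,,\qquad J_\tau\coloneqq\int_0^\beta\sqrt{\log N(t)}\,dt+\beta\sqrt{2+\tau}\,.
\end{align}
Jensen's inequality gives $\int_0^\beta\sqrt{u(t)}\,dt\leq J_\tau/\sqrt n$.

Theorem \ref{thm:main} states that, with probability at least $1-e^{-\tau}$, the empirical and population robust risks differ by at most a universal constant times
\begin{align}\label{eq:En}
\En\coloneqq\int_0^\beta\Gamma\big(W(t),u(t)\big)\,dt\,,
\end{align}
uniformly in $\theta$. The table lists the consequences for parametric classes.
\begin{center}
\begin{tabular}{lll}
\hline
Setting & Bound in \cite{BS} & This paper\\
\hline
Finite labels, bounded cost & $\Omega\sqrt{\log n/n}$ & $\sqrt{\Omega/n}$\\
$f_\alpha$ with $\alpha>1$, any cost and labels & none & $n^{-\min\{1/2,1-1/\alpha\}}$\\
Regression, $m(1/\alpha-1/2)<1$ & none & $n^{-1/2}$\\
Regression, $m(1/\alpha-1/2)>1$ & none & $(\log n/n)^{1+1/m-1/\alpha}$\\
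\hline
\end{tabular}
\end{center}
The lower bounds are in Section \ref{sec:lower}. Throughout, $C$ and $c_0$ denote positive constants that may change from line to line. They are universal unless stated otherwise.

\section{Concentration Inequalities for General Costs and Label Spaces}

We work under the following conditions.

\begin{assumption}\label{as:main}
Assume the following:
\begin{enumerate}
\item $P$ is a Borel probability measure on a Polish space $\Z$, $c$ is a cost, and $f$ is a generator.
\item The losses $\Lo_\theta:\Z\to[0,\beta]$ are Borel, and $N(t)<\infty$ for all $t>0$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumption \ref{as:main}, let $n\in\mathbb Z^+$, $r>0$ and $\tau\geq0$. Let $P_n$ be the empirical measure of $n$ independent samples from $P$. With probability at least $1-e^{-\tau}$,
\begin{align}\label{eq:main}
\sup_{0<r'\leq r}\ \sup_{\theta\in\Theta}\big|V_{r'}(\theta,P)-V_{r'}(\theta,P_n)\big|\leq C\En\,.
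\end{align}
On the same event, $|\inf_\theta V_r(\theta,P)-\inf_\theta V_r(\theta,P_n)|\leq C\En$.
\end{theorem}

\begin{remark}
The bound always tends to zero. For every $s\geq1$ we have $\Gamma(\infty,u)\leq\max\{\sqrt{su},s/\Psi(s)\}$, so superlinearity gives $\Gamma(\infty,u)\to0$ as $u\to0$. Hence $\En\to0$ by dominated convergence.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}

We approximate a nearly optimal dual integrand from below along a sequence of nets. At each point $z$, the refinement stops once the weight at $z$ is too large to be estimated at the current scale. The retained increments obey a Bernstein bound. The discarded part is controlled in the primal problem, where the adversary cannot put much mass on a rare set.

\subsubsection{Proof of Theorem \ref{thm:main}: Preliminary Lemmas}

For a bounded Borel function $F$ and $\lambda>0$, define
\begin{align}
g_\lambda[F]\coloneqq\lambda f^*(F^c_\lambda/\lambda)=\sup_{w\geq0}\{wF^c_\lambda-\lambda f(w)\}\,,\qquad
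w_\lambda[F]\coloneqq\max\{1,\omega(F^c_\lambda/\lambda)\}\,.
\end{align}

\begin{lemma}\label{lem:basic}
Pointwise on $\Z$, both $g_\lambda[F]$ and $w_\lambda[F]$ are non-decreasing in $F$ and non-increasing in $\lambda$, and $g_\lambda[F]$ is continuous in $\lambda$. Moreover $|g_\lambda[F]|\leq\|F\|_\infty w_\lambda[F]$. If $0\leq F-F'\leq s$ for a constant $s$, then
\begin{align}
0\leq g_\lambda[F]-g_\lambda[F']\leq s\,w_\lambda[F]\,.
\end{align}
\end{lemma}
\begin{proof}
The monotonicity of $g$ follows from the supremum formula and $f\geq0$. Its continuity follows from that of $f^*$ and of $\lambda\mapsto F^c_\lambda$. Clearly $w_\lambda[F]$ is non-decreasing in $F$. Let $\lambda<\lambda'$. Where $F^c_{\lambda'}<0$ we have $w_{\lambda'}[F]=1$, and elsewhere $F^c_\lambda/\lambda\geq F^c_{\lambda'}/\lambda'$. Thus $w_\lambda[F]\geq w_{\lambda'}[F]$. The two bounds follow from $f^*(0)=0$ and from $0\leq f^*(b)-f^*(a)\leq(b-a)\omega(b^-)$ for $a\leq b$, where $\omega(0^-)\leq1$.
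\end{proof}

Next we show that a small shift of a nearly optimal dual point has weights with a bounded $\Psi$-moment.

\begin{lemma}\label{lem:shift}
Let $R$ be a probability measure, $\theta\in\Theta$, $0<r'\leq r$ and $0<h\leq\beta$. There are $\lambda>0$ and $\rho\in[0,2\beta]$ such that $H=\Lo_\theta-\rho$ satisfies
\begin{align}
\lambda r'+\rho+Rg_\lambda[H]\leq V_{r'}(\theta,R)+3h\,,\qquad R\Psi(w_\lambda[H])\leq4\,.
\end{align}
\end{lemma}
\begin{proof}
Write $\mathcal D(\lambda,\rho)=\lambda r'+\rho+Rg_\lambda[\Lo_\theta-\rho]$. By Proposition \ref{prop:dual}, its infimum is $V\coloneqq V_{r'}(\theta,R)$. For $\ell\in[0,\beta]$, the convex function $\rho\mapsto\rho+\lambda f^*((\ell-\rho)/\lambda)$ is minimized at $\rho=\ell$. So there are $\lambda_0>0$ and $\rho_0\in[0,\beta]$ with $\mathcal D(\lambda_0,\rho_0)\leq V+h$.

Set $\lambda=\lambda_0+h/r$, $\rho=\rho_0+h$ and $v=\omega(H^c_\lambda/\lambda)$. Since $(H+h)^c_{\lambda_0}\geq H^c_\lambda+h$,
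\begin{align}
g_{\lambda_0}[H+h]\geq v(H^c_\lambda+h)-\lambda_0f(v)=g_\lambda[H]+h\Psi(v)\,.
\end{align}
Therefore
\begin{align}
V\leq\mathcal D(\lambda,\rho)\leq\mathcal D(\lambda_0,\rho_0)+2h-hR\Psi(v)\leq V+3h-hR\Psi(v)\,.
\end{align}
This gives the first claim and $R\Psi(v)\leq3$. Finally, $\Psi(\max\{1,v\})\leq1+\Psi(v)$.
\end{proof}

The last lemma gives uniformity in $\lambda$.

\begin{lemma}\label{lem:monotone}
Let $a_\lambda,b_\lambda$ be measurable functions that are pointwise continuous and non-increasing in $\lambda$ on an interval $I$. Let $G\geq0$ be bounded and measurable, and let $D\geq1$. Suppose that $|a_\lambda|,|b_\lambda|\leq DG$ and that $X_\lambda\coloneqq a_\lambda-b_\lambda$ satisfies $|X_\lambda|\leq G$. If $y\geq\log(eD)$, then with probability at least $1-e^{-y}$,
\begin{align}
\sup_{\lambda\in I}|(P_n-P)X_\lambda|\leq C\Big(\sqrt{yPG^2/n}+y\|G\|_\infty/n\Big)\,.
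\end{align}
\end{lemma}
\begin{proof}
Call the supremum $\Delta$. By continuity it may be taken over a countable set. Let $\phi(\lambda)=P_n[G(a_\lambda+b_\lambda)]$, which ranges over an interval of length at most $4DP_nG^2$. The increments of $a$ and $b$ have the same sign and are at most $2DG$ in absolute value. Hence
\begin{align}
P_n(X_\lambda-X_{\lambda'})^2\leq P_n(a_\lambda-a_{\lambda'})^2+P_n(b_\lambda-b_{\lambda'})^2\leq2D|\phi(\lambda)-\phi(\lambda')|\,.
\end{align}
So $\{X_\lambda\}$ has an $L^2(P_n)$-cover of radius $\epsilon\sqrt{P_nG^2}$ and size at most $1+8D^2/\epsilon^2$. Symmetrization and Dudley's bound \cite[Sections 2.2--2.3]{VW} give $E\Delta\leq C\sqrt{\log(eD)PG^2/n}$. For a countable class with envelope $G$, Talagrand's inequality \cite{Bou} gives
\[
\Delta\leq2E\Delta+C\Big(\sqrt{yPG^2/n}+y\|G\|_\infty/n\Big)
\]
with probability at least $1-e^{-y}$. Combining the two bounds proves the lemma.
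\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main}: The Nets and Their Envelopes}

Let $t_k=2^{-k}\beta$, $u_k=u(t_k)$, $W_k=W(t_k)$ and $\Gamma_k=\Gamma(W_k,u_k)$. If $u_0>1$, then $\En=\beta$ and there is nothing to prove. Otherwise let $K$ be the largest index with $u_K\leq1$, and set $T_k=T(u_k)$ for $0\leq k\leq K$. The integrand in \eqref{eq:En} is non-increasing in $t$ and equals $1$ on $(0,t_{K+1}]$. Hence
\begin{align}\label{eq:sum_int}
t_K+\sum_{k=0}^Kt_k\Gamma_k\leq2\En\,.
\end{align}

The class $\mathcal H=\{\Lo_\theta-\rho:\theta\in\Theta,\ \rho\in[0,2\beta]\}$ has a $2t_k$-net $\mathcal H_k\subset\mathcal H$ of size at most $2^kN(t_k)$. For $k\geq1$, assign to each element of $\mathcal H_k$ a parent in $\mathcal H_{k-1}$ within distance $2t_{k-1}=4t_k$. A node $H_k\in\mathcal H_k$ then determines its ancestors $H_{k-1},\dots,H_0$. Put $F_k=H_k-5t_k$, and let $F_{-1}$ be the constant $-7\beta$. Then
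\begin{align}\label{eq:F_incr}
\|F_k\|_\infty\leq7\beta\,,\qquad 0\leq F_k-F_{k-1}\leq9t_k\,.
\end{align}

To each node $H_k$ with $0\leq k\leq K$ we attach the following deterministic objects:
\begin{align}
Y_{k,\lambda}&=\min\{1,u_k\Psi(w_\lambda[F_k+t_k])\}\,,& I_k&=\{\lambda>0:PY_{k,\lambda}\leq16u_k\}\,,\\
U_k&=\sup_{\lambda\in I_k}w_\lambda[F_k]\,,& B_k&=\{U_k>T_k\}\,.
\end{align}
If $I_k$ is empty, we set $U_k=1$. Otherwise $I_k$ is an interval that is unbounded above, by Lemma \ref{lem:basic}, and $U_k$ is an increasing limit along a sequence in $I_k$. Put $\Psi(\infty)=\infty$. Monotone convergence and the lower semicontinuity of $\Psi$ give
\begin{align}\label{eq:U_moment}
P\min\{1,u_k\Psi(U_k)\}\leq16u_k\,.
\end{align}

\begin{lemma}\label{lem:envelope}
Every node satisfies
\begin{align}
P(B_k)\leq16u_k\,,\qquad u_kP[U_k^21_{B_k^c}]\leq16\Gamma_k^2\,,\qquad u_kU_k\leq\Gamma_k\ \text{ on }B_k^c\,.
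\end{align}
Moreover, either $B_k=\emptyset$ or $u_kT_k\leq\Gamma_k$.
\end{lemma}
\begin{proof}
We first show that
\begin{align}\label{eq:cap}
W_k<T_k\quad\Longrightarrow\quad U_k\leq W_k\text{ everywhere.}
\end{align}
Take any $M$ with $\overline W(M,p)<T_k$, where $p=p(M,t_k)$. Then $p>0$, and \eqref{eq:inverse} gives $T(p/16)\leq\overline W(M,p)<T(u_k)$. Hence $p>16u_k$.

Let $\lambda\in I_k$ and $s=\sup F_k/\lambda-M$. The function $F_k$ differs from some $\Lo_\theta$ by a constant. By \eqref{eq:p_def}, we therefore have $(F_k+t_k)^c_\lambda\geq\lambda s$ on a set of probability at least $p$. With $v=\max\{1,\omega(s)\}$, the definition of $I_k$ gives
\[
p\min\{1,u_k\Psi(v)\}\leq16u_k\,.
\]
As $p>16u_k$, this forces $\Psi(v)\leq16/p$, and so $\omega(s)\leq T(p/16)$. By \eqref{eq:inverse}, $s\leq f'_+(T(p/16))$. Thus
\[
w_\lambda[F_k]\leq\max\{1,\omega(s+M)\}\leq\overline W(M,p)\,.
\]
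Taking the supremum over $\lambda$ and the infimum over $M$ proves \eqref{eq:cap}.

It follows that $U_k\leq\min\{W_k,T_k\}$ on $B_k^c$, and that $B_k$ is empty unless $T_k\leq W_k$. For $1\leq w\leq\min\{W_k,T_k\}$ we have $u_k\Psi(w)\leq1$, so $\gamma(w,u_k)=w\sqrt{u_k/\Psi(w)}\leq\Gamma_k$. For such $w$,
\[
u_kw^2\leq\Gamma_k^2\Psi(w)\,,\qquad u_kw\leq\Gamma_k\,.
\]
Finally, $u_k\Psi(U_k)>1$ exactly on $B_k$. So \eqref{eq:U_moment} gives $P(B_k)\leq16u_k$ and $P[\Psi(U_k)1_{B_k^c}]\leq16$. All the claims follow.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main}: The High-Probability Event}

For a node $H_k$, let $A_k=B_0^c\cap\dots\cap B_k^c$, where $B_0,\dots,B_{k-1}$ belong to its ancestors. Define
\begin{align}
X_{k,\lambda}=1_{A_k}\big(g_\lambda[F_k]-g_\lambda[F_{k-1}]\big)\,.
\end{align}
We claim that each of the following statements fails with probability at most $e^{-2nu_k}$:
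\begin{enumerate}[(E1)]
\item $P_nY_{k,\lambda}>8u_k$ for every $\lambda\in(0,\infty)\setminus I_k$.
\item $P_n(B_k)\leq32u_k$.
\item $|(P_n-P)X_{k,\lambda}|\leq Ct_k\Gamma_k$ for every $\lambda\in I_k$.
\end{enumerate}

For (E1), assume that $I_k\neq(0,\infty)$ and let $Y_*=\inf_{\lambda\notin I_k}Y_{k,\lambda}$. This is a decreasing limit along a sequence, so $PY_*\geq16u_k$. Since $0\leq Y_*\leq1$, Chernoff's bound shows that $P_nY_*\leq PY_*/2$ has probability at most $e^{-nPY_*/8}\leq e^{-2nu_k}$.

For (E2), Chernoff's bound and $P(B_k)\leq16u_k$ give a failure probability of at most $e^{-16nu_k/3}$.

For (E3), apply Lemma \ref{lem:monotone} with
\[
a_\lambda=1_{A_k}g_\lambda[F_k]\,,\quad b_\lambda=1_{A_k}g_\lambda[F_{k-1}]\,,\quad G=9t_kU_k1_{A_k}\,,\quad D=2^k\,,\quad y=2nu_k\,.
\]
Its hypotheses hold by Lemma \ref{lem:basic} and \eqref{eq:F_incr}. By Lemma \ref{lem:envelope}, the resulting bound is at most $Ct_k\Gamma_k$.

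Since $e^{nu_k}=e^{1+\tau}2^kN(t_k)$, the probability that some statement fails at some node is at most
\begin{align}
3\sum_{k\geq0}2^kN(t_k)e^{-2nu_k}\leq6e^{-2-2\tau}\leq e^{-\tau}\,.
\end{align}
From now on, assume that (E1)--(E3) hold at every node.

\subsubsection{Proof of Theorem \ref{thm:main}: Comparison of the Robust Risks}

Let $(R,S)$ be either $(P,P_n)$ or $(P_n,P)$. Fix $\theta$, $r'\leq r$ and $h\in(0,\beta]$. Take $\lambda,\rho,H$ from Lemma \ref{lem:shift}, applied to $R$. Choose $H_K\in\mathcal H_K$ within $2t_K$ of $H$. Its ancestors satisfy $\|H-H_k\|_\infty\leq\sum_{j\geq k}2t_j=4t_k$. Hence
\begin{align}\label{eq:sandwich}
F_k+t_k\leq H\quad(0\leq k\leq K)\,,\qquad F_k\leq H\leq F_k+9t_k\quad(-1\leq k\leq K)\,.
\end{align}
By monotonicity, $RY_{k,\lambda}\leq u_kR\Psi(w_\lambda[H])\leq4u_k$. Thus $\lambda\in I_k$ for every $0\leq k\leq K$. This holds by definition if $R=P$, and by (E1) if $R=P_n$.

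Define the stopped integrand
\[
\bar g=g_\lambda[F_{-1}]+\sum_{k=0}^KX_{k,\lambda}\,.
\]
Its first term is constant in $z$, so (E3) gives
\begin{align}\label{eq:gbar_dev}
S\bar g\leq R\bar g+C\sum_{k=0}^Kt_k\Gamma_k\,.
\end{align}
Let $j(z)$ be the largest $k\leq K$ with $z\in A_k$, and let $j(z)=-1$ if there is none. The sum telescopes to $\bar g(z)=g_\lambda[F_{j(z)}](z)$. In particular $\bar g\leq g_\lambda[H]$. If $j(z)<K$, then $z\in B_{j(z)+1}$. By \eqref{eq:sandwich}, every $w\geq0$ therefore satisfies
\begin{align}\label{eq:pointwise}
wH^c_\lambda-\lambda f(w)\leq\bar g+9wt_{j(\cdot)}\leq\bar g+9w\Big(t_K+2\sum_{k=0}^Kt_k1_{B_k}\Big)\,.
\end{align}

Now let $D_f^c(Q\|S)\leq r'$ and $0<\epsilon\leq r$. Choose $\eta$ with $D_f(\eta\|S)+\OT_c(\eta,Q)\leq r'+\epsilon$, and put $\xi=d\eta/dS$. Then $S\Psi(\xi)\leq3$. Integrating $H(\tilde z)\leq H^c_\lambda(z)+\lambda c(z,\tilde z)$ over couplings of $\eta$ and $Q$, and then using \eqref{eq:pointwise}, we obtain
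\begin{align}\label{eq:primal}
E_Q[\Lo_\theta]&\leq\rho+\lambda(r'+\epsilon)+S[\xi H^c_\lambda-\lambda f(\xi)]\\
&\leq\rho+\lambda(r'+\epsilon)+S\bar g+9t_K+18\sum_{k=0}^Kt_k\eta(B_k)\,.\notag
\end{align}

It remains to bound $\eta(B_k)$. If $T_k<w'\leq w$, then $w/\Psi(w)\leq w'/\Psi(w')\leq u_kw'$. Letting $w'\downarrow T_k$ shows that $w\leq u_kT_k\Psi(w)$ for all $w>T_k$. If $B_k\neq\emptyset$, then Lemma \ref{lem:envelope} and (E2) give
\begin{align}\label{eq:etaB}
\eta(B_k)\leq T_kS(B_k)+S[\xi1_{\xi>T_k}]\leq32u_kT_k+3u_kT_k\leq35\Gamma_k\,.
\end{align}

Insert \eqref{eq:gbar_dev} and \eqref{eq:etaB} into \eqref{eq:primal}, and use $\bar g\leq g_\lambda[H]$ and \eqref{eq:sum_int}. Letting $\epsilon\to0$ and maximizing over $Q$ yields
\begin{align}
V_{r'}(\theta,S)\leq\lambda r'+\rho+Rg_\lambda[H]+C\En\leq V_{r'}(\theta,R)+3h+C\En\,.
\end{align}
Now let $h\to0$. The event does not depend on $\theta$, on $r'$ or on the order of $(R,S)$, so Theorem \ref{thm:main} is proved. \qed

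\subsection{ERM Bound}

Uniformity in $\theta$ gives a guarantee for empirical risk minimization (ERM).

\begin{theorem}\label{thm:ERM}
Under Assumption \ref{as:main}, suppose that $\hat\theta:\Z^n\to\Theta$ satisfies $V_r(\hat\theta,P_n)\leq\inf_\theta V_r(\theta,P_n)+\epsilon^{\rm opt}$ with probability at least $1-\delta^{\rm opt}$. Then, with probability at least $1-e^{-\tau}-\delta^{\rm opt}$,
\begin{align}
V_r(\hat\theta,P)-\inf_{\theta\in\Theta}V_r(\theta,P)\leq2C\En+\epsilon^{\rm opt}\,.
\end{align}
\end{theorem}
\begin{proof}
When \eqref{eq:main} and the optimization guarantee both hold, every $\theta$ satisfies
\[
V_r(\hat\theta,P)\leq V_r(\hat\theta,P_n)+C\En\leq V_r(\theta,P_n)+\epsilon^{\rm opt}+C\En\leq V_r(\theta,P)+\epsilon^{\rm opt}+2C\En\,.\qedhere
\]
\end{proof}

\subsection{Examples}\label{sec:examples}

We begin with a direct comparison with \cite[Theorem 4.3]{BS}.

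\begin{corollary}[Classification]\label{cor:class}
In addition to Assumption \ref{as:main}, let $\Z=\X\times\Y$ with $\Y$ finite, and suppose that $c((x,y),(\tilde x,y))\leq M$ for all $x,\tilde x,y$. Let $p_y$ be the class probabilities, and let $0<p_0<\min_yp_y$. Let $s_1\in\mathbb R$ satisfy $\omega(s_1-M)\geq1/p_0$, and put $\Omega=\omega(s_1)$. With probability at least $1-e^{-\tau}-\sum_ye^{-2n(p_y-p_0)^2}$,
\begin{align}
\sup_{r>0}\ \sup_{\theta\in\Theta}|V_r(\theta,P)-V_r(\theta,P_n)|\leq CJ_\tau\sqrt{\Omega/n}\,.
\end{align}
\end{corollary}
\begin{proof}
Since $\Omega>1$, the function $\tilde f=f+\infty1_{(\Omega,\infty)}$ is a generator. On $(-\infty,s_1]$, the conjugates $\tilde f^*$ and $f^*$ agree, and so do their right derivatives.

We claim that $f$ and $\tilde f$ give the same robust risks under any $R$ whose class probabilities are all at least $p_0$. The argument follows \cite[Lemma 4.5]{BS}. Fix $\theta$ and $\lambda$, and put $\ell=(\Lo_\theta)^c_\lambda$ and $\rho_1=\sup\Lo_\theta-\lambda s_1$. Then $(\ell-\rho_1)/\lambda\leq s_1$ everywhere. Also $(\ell-\rho_1)/\lambda\geq s_1-M$ on a class $y$ that maximizes $\sup_x\Lo_\theta(x,y)$. For either generator, the dual objective is convex in $\rho$, and its left derivative at $\rho_1$ is at most $1-p_0\omega(s_1-M)\leq0$. Both infima may thus be restricted to $\rho\geq\rho_1$, where the two objectives agree. This proves the claim.

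By Hoeffding's inequality, the claim applies to $P_n$ except with probability $\sum_ye^{-2n(p_y-p_0)^2}$. For $\tilde f$ we have $\Gamma(\infty,u)\leq\sqrt{\Omega u}$, so $\En\leq J_\tau\sqrt{\Omega/n}$ for every $r$. Apply Theorem \ref{thm:main} to $\tilde f$ and let $r\to\infty$.
\end{proof}

\begin{remark}
The constant $\Omega$ is called $C_2=(f^*)'_+(-\tilde\nu)$ in \cite{BS}. At the same confidence level, the threshold in their Theorem 4.3 is at least
\[
\Omega n^{-1/2}\Big(24\int_0^\beta\sqrt{\log N(t)}\,dt+\beta\sqrt{\tau/2}\Big)\,,
\]
and their cutoff for $\lambda$ raises its order in $n$ to $\sqrt{\log n/n}$. Up to the universal constant $C$, Corollary \ref{cor:class} thus gains a factor $\sqrt\Omega$ and removes the logarithm. It also needs no Lipschitz condition, no convexity of $\X$ and no lower bound on $c$. For KL, the factor $e^M/p_0$ becomes $e^{M/2}/\sqrt{p_0}$.
\end{remark}

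The next bounds use only $W(t)\leq\infty$. They therefore cover hard norm-ball constraints and unbounded soft-constraint costs, which \cite[Theorem 4.3]{BS} excludes. This corollary and the following one are proved in Appendix \ref{app:examples}.

\begin{corollary}[Arbitrary costs]\label{cor:any}
Let Assumption \ref{as:main} hold. If $f=f_{\OT}$, then $\En\leq J_\tau/\sqrt n$. If $f=f_\alpha$ with $\alpha>1$, then
\begin{align}
\En\leq\kappa^{1/\min\{\alpha,2\}}J_\tau\,n^{-\min\{1/2,1-1/\alpha\}}\,,\qquad\kappa\coloneqq\alpha\max\{1,(\alpha-1)r\}\,.
\end{align}
\end{corollary}

The first statement contains \cite[Theorem 3.8]{BS} up to a universal constant.

In regression with labels that cannot be transported, $W(t)$ may diverge as $t\to0$. The weighting in \eqref{eq:En} then determines the rate.

\begin{corollary}[Regression]\label{cor:reg}
In addition to Assumption \ref{as:main}, let $\Z=\X\times\Y$ and $f=f_\alpha$ with $1\leq\alpha<2$. Suppose that, for positive constants $M,L_\Y,a,m,k_0$:
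\begin{enumerate}
\item $c((x,y),(\tilde x,y))\leq M$ for all $x,\tilde x,y$.
\item Each $\Lo_\theta(x,\cdot)$ is $L_\Y$-Lipschitz on the metric space $\Y$.
\item The label marginal gives mass at least $as^m$ to each ball in $\Y$ of radius $s\leq1$.
\item $\log N(t)\leq k_0\log(e\beta/t)$ for $t\leq\beta$.
\end{enumerate}
Put $\zeta=m(1/\alpha-1/2)$. Then
\begin{align}
\En=\begin{cases}O(n^{-1/2}),&\zeta<1,\\ O(n^{-1/2}\log^{3/2}n),&\zeta=1,\\ O\big((\log n/n)^{1+1/m-1/\alpha}\big),&\zeta>1.\end{cases}
\end{align}
The implied constants depend only on $\alpha,r,\beta,\tau,M,L_\Y,a,m,k_0$.
\end{corollary}

For example, consider a scalar response whose density is bounded below on a compact interval $\Y$. Then $m=1$, and Corollaries \ref{cor:any} and \ref{cor:reg} give the rate $n^{-1/2}$ for KL and for every $\alpha$-divergence.

\section{Minimax Lower Bounds}\label{sec:lower}

In this section $f=f_\alpha$ with $\alpha\geq1$. A learner is a measurable map $\hat\theta:\Z^n\to\Theta$, and its excess risk is $V_r(\hat\theta,P)-\inf_\theta V_r(\theta,P)$. By the proof of Theorem \ref{thm:ERM}, a lower bound for all learners also gives a lower bound on the left side of \eqref{eq:main}. Put
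\begin{align}
\chi(w)\coloneqq\begin{cases}1-1/\alpha,&\alpha>1,\\ 1/(2\log(2w)),&\alpha=1.\end{cases}
\end{align}

Our constructions use a loss with three levels, which receive the weights $w\geq v\geq w_0$. Given $1\leq v\leq w$ and $p,q\geq0$ with $qw\leq1/4$ and $pv\leq1/4$, define
\begin{align}
w_0\coloneqq\frac{1-qw-pv}{1-q-p}\in[1/2,1]\,,\qquad
\mathcal B\coloneqq qf(w)+pf(v)+(1-q-p)f(w_0)\,.
\end{align}
The next lemma bounds the budget $\mathcal B$ and the sensitivity of the robust risk to the probability of the top level.

\begin{lemma}\label{lem:slope}
We have $qf(w)\leq\mathcal B\leq4(qf(w)+pf(v))$.

Suppose further that $q>0$, $w>1$, $\mathcal B=r$, $M\geq f'(w)-f'(v)$ and $M'\in[f'(w)+1,\infty]$. Put $\lambda_*=\beta/(f'(w)-f'(w_0))$ and $b=\lambda_*(f'(v)-f'(w_0))\in[0,\beta]$. For $a\in[0,q]$, define
\begin{align}
\mathcal V(a)\coloneqq\inf_{\lambda>0,\rho}\Big\{\lambda r+\rho&+\lambda af^*\Big(\frac{\beta-\rho}\lambda\Big)+\lambda pf^*\Big(\frac{\max\{b,\beta-\lambda M\}-\rho}\lambda\Big)\\
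&+\lambda(1-p-a)f^*\Big(\frac{\max\{0,\beta-\lambda M'\}-\rho}\lambda\Big)\Big\}\,.\notag
\end{align}
Then $\mathcal V(a')-\mathcal V(a)\geq\chi(w)\beta w(a'-a)$ for $0\leq a\leq a'\leq q$.
\end{lemma}
\begin{proof}
Since $f''(1-s)\leq3f''(1+s)$ for $0\leq s\leq1/2$, we have $f(w_0)\leq3f(2-w_0)$. The number $2-w_0$ is a convex combination of $w$, $v$ and $1$, in which $w$ and $v$ have coefficients $q/(1-q-p)$ and $p/(1-q-p)$. Convexity now gives the upper bound on $\mathcal B$. The lower bound is immediate.

Take $a=q$ and apply Fenchel's inequality to the three terms with the weights $w,v,w_0$. Since $\mathcal B=r$ and the weights have mean one, the objective is at least $qw\beta+pvb$. Let $\rho_*=-\lambda_*f'(w_0)$. The conditions on $M$ and $M'$, together with $-f'(w_0)\leq\log2$, give $\beta-\lambda_*M\leq b$ and $\beta-\lambda_*M'\leq0$. At $(\lambda_*,\rho_*)$, the arguments of $f^*$ are therefore $f'(w)$, $f'(v)$ and $f'(w_0)$. Equality holds in Fenchel's inequality, so this point is a minimizer for $a=q$.

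The objective is affine in $a$. Hence $\mathcal V$ is concave and $\mathcal V(a)\leq\mathcal V(q)-\Lambda(q-a)$, where
\begin{align}
\Lambda=\lambda_*\big(f^*(f'(w))-f^*(f'(w_0))\big)=\beta\,\frac{\int_{w_0}^ws^{\alpha-1}ds}{\int_{w_0}^ws^{\alpha-2}ds}\,.
\end{align}
By concavity, every chord of $\mathcal V$ on $[0,q]$ has slope at least $\Lambda$. The ratio of integrals is a weighted mean of $s$, so it decreases when the lower limit is reduced. Reducing that limit to $0$ if $\alpha>1$, and to $1/2$ if $\alpha=1$, gives $\Lambda\geq\chi(w)\beta w$.
\end{proof}

\subsection{Finite Loss Classes}

Suppose that $|\Theta|\leq2^d$ and that $p(M,t)\geq p$ for all $t>0$, and put $W=\overline W(M,p)$. By \eqref{eq:Gamma_props} and Jensen's inequality, $\En\leq\beta\sqrt{3+\tau}\,\Gamma(W,d/n)$. So exact ERM has expected excess risk at most $C\beta\Gamma(W,d/n)$. Part (a) below matches this up to a constant times $\chi(W)$, jointly in $r,M,p,d$ and $n$. Part (b) shows that the factor $\sqrt\Omega$ is needed even under the hypotheses of \cite{BS}.

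\begin{theorem}\label{thm:lower}
Let $\alpha\geq1$, $\beta>0$ and $d,n\in\mathbb Z^+$.
\begin{enumerate}[(a)]
\item Let $r>0$, $M\geq1+4\alpha r$, $0<p\leq1/8$ and $W=\overline W(M,p)$. There are a finite space, a cost, $2^d$ losses with values in $[0,\beta]$, and a family of distributions with $p(M,t)\geq p$ for all $t>0$, with the following property. Under some member of the family, any given learner has expected excess risk at least
\[
c_0\chi(W)\beta\,\Gamma(W,d/n)\,.
\]
\item Let $M\geq2$, and let $\Omega=\omega(M+f'(4))$, the value in Corollary \ref{cor:class} for $p_0=1/4$. There are a radius $r$, a cost, $2^d$ losses with values in $[0,\beta]$, and a family of distributions with two equally likely labels, all satisfying \cite[Assumption 4.1]{BS} with this $M$, with the following property. Under some member of the family, any given learner has expected excess risk at least
\[
c_0\chi(\Omega)\beta\min\{1,\sqrt{\Omega d/n}\}\,.
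\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We first choose the weights. Let $u=d/n$, $v_1=T(8p)$ and $W_1=\omega(M+f'(v_1))$. By \eqref{eq:omega_alpha} and \eqref{eq:Gamma_props}, $W_1\leq W\leq128W_1$. Direct computation gives $f(s)/s\geq(f'(s)-1)/\alpha$ for $s\geq1$, so $f(W_1)\geq4rW_1$.

Let $w_r\in(1,W_1]$ solve $f(w_r)=4rw_r$. Then $\Psi(w_r)=5w_r$, and so
\[
5\gamma(w_r,u)\geq\min\{1,\sqrt{w_ru}\}\geq\Gamma(w_r,u)\,.
\]
We can therefore choose $w\in[w_r,W_1]$ with
\begin{align}\label{eq:w_choice}
\gamma(w,u)\geq\Gamma(W_1,u)/5\geq\Gamma(W,u)/640\,.
\end{align}
Put $v=\min\{v_1,w\}$. Then $f'(w)-f'(v)\leq M$, $pv\leq1/8$ and $pf(v)\leq r/8$. By Lemma \ref{lem:slope}, $\mathcal B\leq r/2$ at $q=0$ and $\mathcal B\geq r$ at $q=1/(4w)$. Choose $q$ between these values with $\mathcal B=r$. The same lemma gives $qf(w)\geq r/8$, and hence
\begin{align}\label{eq:q_lower}
q\geq1/(8\Psi(w))\,.
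\end{align}

Next we build the problem. Let $\Z$ consist of $z_0,z_1,z_2$ and the points $z_{i,s}$ with $1\leq i\leq d$ and $s=\pm1$. Moving between $z_1$ and $z_2$ costs $M$, and every other move costs $\infty$. For $\theta\in\{\pm1\}^d$, with $b$ as in Lemma \ref{lem:slope}, let
\[
\Lo_\theta(z_{i,s})=\beta1_{s\neq\theta_i}\,,\qquad\Lo_\theta(z_0)=0\,,\qquad\Lo_\theta(z_1)=b\,,\qquad\Lo_\theta(z_2)=\beta\,.
\]
Put $\epsilon=\min\{1,\sqrt{d/(8nq)}\}$. For $\sigma\in\{\pm1\}^d$, let
\[
P_\sigma(z_{i,s})=\frac q{2d}(1+\epsilon\sigma_is)\,,\qquad P_\sigma(z_1)=p\,,\qquad P_\sigma(z_0)=1-p-q\,.
\]
The move from $z_1$ to $z_2$ shows that $p(M,t)\geq p$.

Let $d_H$ denote Hamming distance, and take $M'=\infty$ in Lemma \ref{lem:slope}. Proposition \ref{prop:dual} gives
\begin{align}\label{eq:V_ham}
V_r(\theta,P_\sigma)=\mathcal V\big(q(1-\epsilon)/2+q\epsilon\,d_H(\theta,\sigma)/d\big)\,.
\end{align}
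So the excess risk of $\theta$ is at least $\chi(w)\beta wq\epsilon\,d_H(\theta,\sigma)/d$.

If $d_H(\sigma,\sigma')=1$, the Hellinger affinity of $P_\sigma$ and $P_{\sigma'}$ is
\[
1-\frac qd\big(1-\sqrt{1-\epsilon^2}\big)\geq1-\frac1{8n}\,.
\]
Their $n$-fold products have affinity at least $7/8$, and hence total variation distance less than $1/2$. For uniformly random $\sigma$, any learner thus errs in each coordinate with probability at least $1/4$; this is Assouad's argument \cite[Chapter 2]{Tsy}. By \eqref{eq:q_lower}, its average excess risk is at least
\begin{align}\label{eq:assouad}
\chi(w)\beta wq\epsilon/4\geq\chi(w)\beta\gamma(w,u)/32\,.
\end{align}
Since $\chi(w)\geq\chi(W)$, part (a) follows from \eqref{eq:w_choice}.

(b) Take $w=\omega(M-1)$, $r=f(w)/(4w)$, $v=1$, $p=0$ and $M'=M$. As before, some $q\leq1/(4w)$ satisfies $\mathcal B=r$ and \eqref{eq:q_lower}. Let $\X=[0,1]$, $\Y=\{0,1\}$ and
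\[
c=M1_{x\neq\tilde x}+\infty1_{y\neq\tilde y}\,.
\]
Place $z_0$ and the $z_{i,s}$ at distinct points of $\X$, with the losses and probabilities given above. Extend each loss to a piecewise linear function from $\X$ to $[0,\beta]$ that does not depend on $y$. Let the label be an independent fair coin. The hypotheses of \cite{BS} then hold, with $\delta=0$ and $\psi(t)=Mt^2$ in their notation.

Here $(\Lo_\theta)^c_\lambda=\max\{\Lo_\theta,\beta-\lambda M\}$, so \eqref{eq:V_ham} and \eqref{eq:assouad} remain valid. Since $\Psi(w)=5w$, we have $\gamma(w,u)\geq\min\{1,\sqrt{wu}\}/5$. Finally, \eqref{eq:omega_alpha} gives $w\leq\Omega\leq4\omega(M)\leq4ew$.
\end{proof}

\subsection{Regression}

We now show that the slow rates in Corollary \ref{cor:reg} cannot be avoided. When $\zeta>1$ and $\alpha>1$, the bounds match including the logarithm. For KL they match up to a factor $\log^2n$.

\begin{theorem}\label{thm:lower_reg}
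Fix $1\leq\alpha<2$, $m\in\mathbb Z^+$ and $r>0$. Let $\X$ be a single point, $\Y=[0,1]^m$ and $c=\infty1_{y\neq\tilde y}$. For all large $n$ there are $1$-Lipschitz losses with values in $[0,1]$ and $\log N(t)\leq m\log(e/t)$, and distributions with densities in $[1/2,2]$, with the following property. Under one of these distributions, with probability at least $1/2$, any given learner has excess risk at least
\begin{align}
c_0\Big(\frac{\log n}n\Big)^{1+1/m-1/\alpha}\ \text{ if }\alpha>1\,,\qquad
\frac{c_0}{\log^2n}\Big(\frac{\log n}n\Big)^{1/m}\ \text{ if }\alpha=1\,.
\end{align}
Here $c_0$ depends only on $\alpha$, $m$ and $r$.
\end{theorem}
\begin{proof}
Let $j=\lceil(2n/\log n)^{1/m}\rceil$, $q=j^{-m}$ and $h=1/(8mj)$. Divide $\Y$ into $j^m$ cubes $Q_i$ of volume $q$, and put
\[
\Lo_i(y)=\min\{h,\operatorname{dist}(y,\mathbb R^m\setminus Q_i)\}\,.
\]
We have $N(t)=1$ for $t\geq h$, and $N(t)\leq j^m\leq t^{-m}$ for $t<h$. The loss $\Lo_i$ vanishes outside $Q_i$. It equals $h$ on a set of volume $(1-1/(4m))^mq\geq3q/4$. Let $P_i$ have density $1/2$ on $Q_i$ and density $(1-q/2)/(1-q)\in[1,2]$ elsewhere.

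We apply Lemma \ref{lem:slope} with $\beta=1$, $p=0$, $v=w$ and $M'=\infty$. For large $n$, the budget $\mathcal B$ runs from $0$ at $w=1$ to at least $qf(1/(4q))\geq r$ at $w=1/(4q)$. Choose $w$ in this range with $\mathcal B=r$. Then $f(w)\geq r/(4q)$. Hence $w\geq c_0q^{-1/\alpha}$ if $\alpha>1$, and $w\geq r/(4q\log(1/q))$ if $\alpha=1$. In the latter case we also have $\chi(w)\geq1/(2\log(1/q))$.

No transport is possible, so $\mathcal V(a)$ is the robust risk of the indicator of a set of probability $a$. Thus $V_r(i,P_i)\leq h\mathcal V(q/2)$, while $V_r(i',P_i)\geq h\mathcal V(3q/4)$ for $i'\neq i$. Under $P_i$, any answer other than $i$ has excess risk at least $h\chi(w)wq/4$. This is at least the stated bound.

Finally, the KL divergence of $P_i$ from the uniform law is at most the corresponding $\chi^2$-divergence, which equals $q/(4(1-q))\leq q/2$. By Fano's inequality \cite[Chapter 2]{Tsy}, the probability of a wrong answer, averaged over $i$, is at least
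\[
1-\frac{nq/2+\log2}{\log j^m}\geq1-\frac{\frac14\log n+\log2}{\log(2n/\log n)}\,.
\]
This exceeds $1/2$ for large $n$.
\end{proof}

\section{Conclusions}

The weighted entropy integral \eqref{eq:En} controls the statistical error of DRO with OT-regularized $f$-divergences for all costs and label spaces. For classification it gives the rate $\sqrt{\Omega/n}$, in which the exponent of $\Omega$ is optimal. For regression it identifies the label dimension beyond which the parametric rate fails.

Several points remain open. We have not computed the universal constant in Theorem \ref{thm:main}, whereas the constants in \cite{BS} are explicit. Logarithmic gaps remain for KL and at the critical value $\zeta=1$, and our lower bounds concern only the family $f_\alpha$. Like \cite{BS}, we assume bounded losses and measure entropy in the supremum norm.

\appendix

\section{Example Details}\label{app:examples}

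Let $f=f_\alpha$ with $\alpha\geq1$, and let $\kappa=\alpha\max\{1,(\alpha-1)r\}$. For $w\geq1$,
\[
w^\alpha=\alpha(\alpha-1)f(w)+1+\alpha(w-1)\leq\kappa\Psi(w)\,.
\]
Consequently
\begin{align}\label{eq:T_alpha}
T(u)\leq(\kappa/u)^{1/\alpha}\,,\qquad\gamma(w,u)\leq\min\big\{\kappa w^{1-\alpha},\sqrt{\kappa uw^{2-\alpha}}\big\}\,.
\end{align}
If $\alpha\geq2$, this gives $\Gamma(\infty,u)\leq\sqrt{\kappa u}$. If $\alpha<2$, the first term in the minimum is non-increasing in $w$ and the second is increasing. They agree at $w=(\kappa/u)^{1/\alpha}$. Therefore
\begin{align}\label{eq:Gamma_alpha}
\Gamma(W,u)\leq\min\big\{\kappa^{1/\alpha}u^{1-1/\alpha},\sqrt{\kappa uW^{2-\alpha}}\big\}\,,\qquad1\leq\alpha<2\,.
\end{align}

\begin{proof}[Proof of Corollary \ref{cor:any}]
For $f_{\OT}$, only $w=1$ contributes to $\Gamma$, so $\Gamma(\infty,u)\leq\sqrt u$. This case and the case $\alpha\geq2$ now follow from $\int_0^\beta\sqrt{u(t)}\,dt\leq J_\tau/\sqrt n$. For $1<\alpha<2$, use the first bound in \eqref{eq:Gamma_alpha} together with $(nu(t))^{1-1/\alpha}\leq(nu(t))^{1/2}$, which holds because $nu(t)\geq1$.
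\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:reg}]
In this proof, $C$ may depend on the parameters listed in the corollary. Given $\theta$ and $t$, choose $(\tilde x,y_0)$ with $\Lo_\theta(\tilde x,y_0)\geq\sup\Lo_\theta-t/2$. Any $(x,y)$ with $y$ within $t/(2L_\Y)$ of $y_0$ can be moved to $(\tilde x,y)$ at cost at most $M$. The loss there is at least $\sup\Lo_\theta-t$. Hence
\[
p(M,t)\geq a\min\{1,t/(2L_\Y)\}^m\,.
\]
By \eqref{eq:omega_alpha} and \eqref{eq:T_alpha}, $W(t)\leq Ct^{-m/\alpha}$ on $(0,\beta]$. Also $u(t)\leq C\log(e\beta/t)/n$. So \eqref{eq:Gamma_alpha} gives
\begin{align}
\Gamma(W(t),u(t))\leq C\min\Big\{\Big(\frac{\log(e\beta/t)}n\Big)^{1-1/\alpha},\ t^{-\zeta}\sqrt{\frac{\log(e\beta/t)}n}\Big\}\,.
\end{align}
If $\zeta<1$, the second term is integrable, and $\En=O(n^{-1/2})$.

If $\zeta\geq1$, split the integral at $t_*=(\log n/n)^{1/m}$, which is less than $\beta$ for large $n$. On $(0,t_*)$ use the first term. Its integral is $O((\log n/n)^{1+1/m-1/\alpha})$, which is $O(\sqrt{\log n/n})$ when $\zeta=1$. On $(t_*,\beta)$ use the second term. Its integral is at most
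\[
C\sqrt{\log n/n}\int_{t_*}^\beta t^{-\zeta}dt\,.
\]
This is $O(n^{-1/2}\log^{3/2}n)$ if $\zeta=1$. If $\zeta>1$, it is $O(t_*^{1-\zeta}\sqrt{\log n/n})=O((\log n/n)^{1+1/m-1/\alpha})$.
\end{proof}

\end{document}
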